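# Optimal One-Pass Approximation Ratios for Diversity Maximization with Fairness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair max-min diversity maximization takes $n$ elements of a metric space, divided into $m$ groups. It asks for $k_i$ elements of each group $i$, $k$ in total, whose smallest pairwise distance is as large as possible. Wang, Fabbri and Mathioudakis gave a one-pass $\frac{1-\varepsilon}{3m+2}$-approximation, and exhaustive search over a known summary gives $\frac{1-\varepsilon}{5}$. We present two deterministic one-pass algorithms that beat $\frac15$ for every $m$ and meet all quotas exactly. The first is $\frac{1-\varepsilon}{4}$-approximate. For fixed $m$, it runs in polynomial time and its memory is linear in $k$. The second is $\frac{1-\varepsilon}{3}$-approximate. For fixed $m$, its memory is polynomial in $k$, although its running time is not. We also prove two unconditional lower bounds. Any ratio above $\frac13$ needs $\Omega(n)$ bits, even for two groups. Any ratio above $\frac15$ needs memory superpolynomial in $m$. The one-pass threshold is therefore exactly $\frac13$ for each fixed $m\ge2$, and exactly $\frac15$ when memory must be polynomial in both $k$ and $m$.

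**Index Terms:** algorithmic fairness, max-min dispersion, streaming algorithm, space lower bound

## I. Introduction

A dataset that is too large to inspect is often replaced by a small summary. A useful summary avoids near-duplicates, and the *max-min* objective enforces this by keeping every two selected elements far apart. When the data describe people, the summary may also have to include a prescribed number of members of each demographic group. Together these requirements define the *fair diversity maximization* (FDM) problem [2].

Wang, Fabbri and Mathioudakis [1] studied FDM on streams, where each element is seen once and few can be kept. Their algorithm SFDM1 has ratio $\frac{1-\varepsilon}{4}$ for two groups, and their algorithm SFDM2 has ratio $\frac{1-\varepsilon}{3m+2}$ for $m$ groups. Offline algorithms have since improved considerably. However, the standard way to apply them to a stream is to summarize each group separately, and this step alone can lose a factor of $5$. We determine when that loss can be avoided, and by how much.

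**Our Contributions:** The following results hold for general metrics and exact quotas. Table I compares them with earlier guarantees.

- We give a $\frac{1-\varepsilon}{4}$-approximation, SubsetFDM, for any number of groups. For each fixed $m$, it has the same asymptotic memory and update time as SFDM2, and polynomial post-processing time (Theorems 1 and 2).
- We give a $\frac{1-\varepsilon}{3}$-approximation, AnchorFDM. Its memory is independent of $n$ and, for each fixed $m$, polynomial in $k$ (Theorems 3 and 4).
- We prove that $\frac13$ is optimal for sublinear memory (Theorem 5). We also prove that exceeding $\frac15$ requires $2^{2^{\Omega(\sqrt{\log m})}}$ bits when $k=m$ (Theorem 6). Thus some superpolynomial dependence on $m$ is unavoidable in both algorithms.

**Table I.** One-pass guarantees. Ratios omit a factor $1-\varepsilon$. Memory omits a factor $O(\frac{\log\Delta}{\varepsilon})$, where $\Delta$ is the ratio of the largest distance to the smallest.

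| Algorithm | Groups | Ratio | Stored elements | Polynomial time for fixed $m$ |
|---|---|---|---|---|
| SFDM1 [1] | $2$ | $1/4$ | $O(k)$ | yes |
| SFDM2 [1] | any | $1/(3m+2)$ | $O(km)$ | yes |
| Per-group summary with exhaustive search [2]–[4] | any | $1/5$ | $O(km)$ | no |
| **SubsetFDM** | any | $1/4$ | $2^{m-1}k$ | yes |
| **AnchorFDM** | any | $1/3$ | $k^{O(2^m)}$ | no |

Section II reviews earlier work and Section III fixes notation. Section IV presents the algorithms, Section V proves the lower bounds, and Section VI concludes.

## II. Related Work

Without fairness constraints, a greedy algorithm has ratio $\frac12$, which is optimal in polynomial time unless P = NP [5]. The streaming algorithm of Borassi et al. [6] has ratio $\frac{1-\varepsilon}{2}$, as shown in [1].

Moumoulidou et al. [2] introduced FDM. They obtained ratio $\frac1{3m-1}$ in polynomial time and $\frac15$ in time exponential in $k$ (see also [4]). Addanki et al. [3] improved the former to $\frac1{m+1}$. Three recent papers give further constant ratios:

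- Mahabadi, Narayanan and Sivashankar [7] obtain $\frac16$ in time $2^{O(m2^m)}\mathrm{poly}(n)$.
- Mestre, Trinh and Wirth [8] obtain $\frac14$ in time $2^{O(k)}\mathrm{poly}(n)$, using techniques for independent transversals.
- Ansari et al. [9] obtain $\frac14$ in polynomial time for fixed $m$, and $\frac12$ for $m=2$.

All three are offline algorithms that access the whole dataset.

Other streaming results relax the quotas or restrict the metric [3], [10], or extend [1] to sliding windows [11]. Composable coresets for fair diversity are studied in [3], [12], [13]. Coresets computed only from the distances within each part cannot beat $\frac15$ in general metrics. To see this, take two groups with quota one and all internal distances $2$, and suppose their coresets omit $x$ and $y$, respectively. Put every cross pair that avoids $x$ and $y$ at distance $1$, and complete the metric by shortest paths. Then $d(x,y)=5$, while the coresets give diversity $1$. Our algorithms avoid this example by comparing elements of different groups during the pass.

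## III. Preliminaries

### A. Fair Diversity Maximization

Let $X$ be a set of $n$ elements with a metric $d$, partitioned into groups $X_1,\dots,X_m$. The quotas $k_1,\dots,k_m$ are positive integers with sum $k\ge2$, and $|X_i|\ge k_i$. For $I\subseteq[m]$, write $X_I=\bigcup_{i\in I}X_i$ and $k_I=\sum_{i\in I}k_i$.

A set $S\subseteq X_I$ is *$I$-fair* if $|S\cap X_i|=k_i$ for all $i\in I$. It is *fair* if it is $[m]$-fair. Its diversity $div(S)$ is the least distance between two of its elements, and $\mathtt{OPT}_f$ is the largest diversity of a fair set. A set is *$r$-separated* if its pairwise distances are all at least $r$. We write $d(x,S)=\min_{y\in S}d(x,y)$, with $d(x,\emptyset)=\infty$.

As in [1], we are given bounds $d_{min}$ and $d_{max}$ on the distances between distinct elements. We set $\Delta=d_{max}/d_{min}$ and may assume $\Delta\ge2$. For $\varepsilon\in(0,1)$, the algorithms run in parallel for all guesses $\mu$ in

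$$\mathcal U=\{d_{max}(1-\varepsilon)^j : j=0,1,\dots\}\cap[(1-\varepsilon)d_{min}/5,\infty).$$

We have $|\mathcal U|=O(\frac{\log\Delta}{\varepsilon})$. For each $c\in\{3,4,5\}$, some $\mu\in\mathcal U$ satisfies

$$(1-\varepsilon)\,\mathtt{OPT}_f/c\le\mu\le\mathtt{OPT}_f/c. \tag{1}$$

For a fixed guess, we call $x$ and $y$ *adjacent* if $d(x,y)<\mu$. In particular, each element is adjacent to itself.

### B. Greedy Candidates

A *greedy candidate* with radius $r$ and capacity $t$ is a set $G$ that starts empty. It accepts an offered element $x$ if $|G|<t$ and $d(x,G)\ge r$ [6]. It is always $r$-separated, and it is *full* when $|G|=t$. The next lemma is the argument of [1, Theorem 1].

**Lemma 1.** *If $G$ is not full at the end, then $d(x,G)<r$ for every offered $x$. If the offered elements include a $2r$-separated set of size $t$, then $G$ becomes full.*

*Proof.* The first claim follows from the acceptance rule. For the second, if $|G|<t$, then two elements of the separated set are at distance less than $r$ from the same element of $G$. This contradicts the triangle inequality. ∎

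We recall how the summaries of [2]–[4] give ratio $\frac{1-\varepsilon}{5}$. Keep one candidate of radius $2\mu$ and capacity $k$ per group, and suppose $\mathtt{OPT}_f\ge5\mu$. In the groups whose candidates are not full, move each optimal element to the nearest element of its group's candidate. The resulting set is $\mu$-separated. Then fill the other quotas greedily. This succeeds because each selected element is adjacent to at most one of the $k$ elements of a full candidate. Exhaustive search therefore finds a fair set of diversity at least $\mu$.

## IV. Algorithms

### A. Streaming Algorithm with Ratio $\frac{1-\varepsilon}{4}$

SubsetFDM keeps one greedy candidate $M_I$ for every nonempty $I\subseteq[m]$. It has radius $2\mu$ and capacity $k_I$, and it is offered the elements of $X_I$. If all candidates become full, the post-processing combines them as follows.

An *item* is a pair $(x,I)$ with $x\in M_I$. Number the items $1,2,\dots$ in nondecreasing order of $|I|$, and write $(x_a,I_a)$ for item $a$. Draw an arc $b\to a$ if $I_b\subsetneq I_a$ and $x_b$ is adjacent to $x_a$. Every arc has $b<a$. Since the candidates are $2\mu$-separated, we have:

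> **(P)** Each item has at most one arc to the items of any given candidate.

A *chain vector* $g$ assigns a number $g_I\ge0$ to each nonempty $I$, so that the sets with $g_I>0$ are totally ordered by inclusion. It defines scores recursively by

$$f_a(g)=\min\big(\{g_{I_a}\}\cup\{-f_b(g):b\to a\}\big)-2^{-a}. \tag{2}$$

Item $a$ is *active* if $f_a(g)\ge0$. Let $S(g)$ be the set of elements of the active items.

For a directed path $P=(a_0,\dots,a_\ell)$ with $\ell\ge0$, put $\theta(P)=\sum_{j=0}^{\ell}(-1)^j2^{-a_j}$. We call this number a *breakpoint* of $I_{a_0}$. It lies in $(0,1)$ and is an odd multiple of $2^{-a_\ell}$. By induction on $a$, the score $f_a(g)$ is a fixed combination of minima and maxima of the terms

$$(-1)^\ell\big(g_{I_{a_0}}-\theta(P)\big), \tag{3}$$

where $P$ ranges over the paths ending at $a$. Indeed, negating the term of a path ending at $b$ and subtracting $2^{-a}$ gives the term of its extension by $b\to a$.

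Let $\Gamma_I$ consist of $0$, $1$, the breakpoints of $I$, and the midpoints of consecutive breakpoints of $I$.

**Algorithm 1: SubsetFDM**

1. *Stream processing.* For every $\mu\in\mathcal U$, offer each arriving $x\in X_i$ to all $M_I$ with $i\in I$.
2. *Post-processing.* For every $\mu$ whose candidates are all full, compute $S(g)$ for every chain vector $g$ with $g_I\in\Gamma_I$ for all $I$.
3. Whenever $S(g)$ has at least $k_i$ elements of every group $i$, record a fair subset of it.
4. Return the most diverse recorded set.

**Approximation Ratio:** Fix a guess whose candidates are all full. We show that $S(g)$ is always separated (Lemma 2), and that $g_I\ge1$ forces it to meet some quota in $I$ (Lemma 3). A covering theorem then gives a vector that meets all quotas (Lemma 4).

**Lemma 2.** *For every chain vector, distinct active items $a,b$ satisfy $d(x_a,x_b)\ge\mu$.*

*Proof.* By (2), both $g_{I_a}$ and $g_{I_b}$ are positive, so we may assume $I_b\subseteq I_a$. If the two sets are equal, then $d(x_a,x_b)\ge2\mu$. Otherwise, adjacency would give an arc $b\to a$, and hence $f_a\le-f_b-2^{-a}<0$. ∎

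**Lemma 3.** *If $g$ is a chain vector with $g_I\ge1$, then $|S(g)\cap X_i|\ge k_i$ for some $i\in I$.*

*Proof.* Let $\delta$ be the largest value of $2^{-a}$ over the items of $M_I$. Every item $b$ with $I_b\subsetneq I$ has $2^{-b}\ge2\delta$. Call such an item *borderline* if $|f_b|<\delta$.

We claim that at most $|I|-1$ items are borderline. By (3), each borderline item $b$ is the end of a path $P_b$, starting in some candidate $M_{R_b}$ with $R_b\subsetneq I$, such that

$$|g_{R_b}-\theta(P_b)|<\delta.$$

Since $\theta(P_b)\ge2^{-b}>\delta$, we have $g_{R_b}>0$. If $b<b'$ are both borderline, then $\theta(P_b)-\theta(P_{b'})$ is an odd multiple of $2^{-b'}$. Its absolute value is at least $2\delta$, so $R_b\ne R_{b'}$. The sets $R_b$ thus form a chain of distinct nonempty proper subsets of $I$, which proves the claim.

Now let $a$ be an inactive item of $M_I$. Since $g_I\ge1$, (2) gives an arc $b\to a$ with $-f_b<2^{-a}\le\delta$. So $b$ is active or borderline. By (P), different items $a$ give different items $b$. Hence at least $k_I-(|I|-1)$ active items have their elements in $X_I$. These elements are distinct by Lemma 2. If every quota in $I$ were missed, there would be at most $k_I-|I|$ of them. ∎

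We use the Knaster–Kuratowski–Mazurkiewicz (KKM) theorem [14] in the following form. Let $\Sigma=\{u\in\mathbb R_{\ge0}^m:\sum_iu_i=m^2\}$, and let $C_1,\dots,C_m\subseteq\Sigma$ be closed. If every $u\in\Sigma$ belongs to some $C_i$ with $u_i>0$, then $\bigcap_iC_i\ne\emptyset$.

**Lemma 4.** *Some vector $g$ tried in Step 2 satisfies $|S(g)\cap X_i|\ge k_i$ for all $i$.*

*Proof.* For $u\in\Sigma$, define

$$g_I(u)=\max\Big\{0,\ \min_{i\in I}u_i-\max_{i\notin I}u_i\Big\},$$

where the maximum of an empty set is $0$. If $g_I(u)>0$, then the coordinates in $I$ are positive and strictly larger than all others. So $g(u)$ is a chain vector. Its nonzero entries are the gaps between consecutive values in the sorted list of $0,u_1,\dots,u_m$. There are at most $m$ of them and their sum is $\max_iu_i\ge m$. Hence some $g_I(u)\ge1$.

Let $C_i$ be the set of $u$ for which at least $k_i$ items with elements in $X_i$ are active under $g(u)$. It is closed because the scores are continuous in $u$. Lemma 3 verifies the hypothesis of the KKM theorem, so some $u$ lies in every $C_i$. By Lemma 2, $S(g(u))$ meets all quotas.

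Finally, the signs of the terms (3) determine the signs of the scores. We can replace each $g_I(u)$ by a member of $\Gamma_I$ that compares in the same way with every breakpoint of $I$, leaving zero entries at zero. The result is a chain vector with the same active items. ∎

**Theorem 1.** *SubsetFDM is a $\frac{1-\varepsilon}{4}$-approximation for FDM with any number of groups.*

*Proof.* Take $\mu$ from (1) with $c=4$. An optimal solution contains a $4\mu$-separated subset of $X_I$ of size $k_I$, so every $M_I$ is full by Lemma 1. By Lemmas 2 and 4, the algorithm records a fair set of diversity at least $\mu$. ∎

**Complexity Analysis:**

**Theorem 2.** *SubsetFDM stores $O(\frac{2^mk\log\Delta}{\varepsilon})$ elements and takes $O(\frac{2^mk\log\Delta}{\varepsilon})$ time per element. Its post-processing takes $m^{O(m^2)}k^{m+O(1)}\frac{\log\Delta}{\varepsilon}$ time.*

*Proof.* For each guess, the capacities sum to $\sum_Ik_I=2^{m-1}k$. This gives the first two bounds.

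By (P), a path is determined by its first item and its increasing sequence of sets. That sequence is determined by the step, if any, at which each group enters. So each $I$ has at most $km^m$ breakpoints, and at most $m!\,(2km^m+1)^m$ vectors are tried. Each evaluation of (2) involves $2^{m-1}k$ items and numbers of $O(2^mk)$ bits. ∎

**Comparison with Prior Art:** For $m=2$, our three candidates are those of SFDM1 [1]. The idea of combining one separated set for every subfamily through a topological argument is due to Aharoni and Haxell [15], and the existence of a fair solution here is a form of their Hall-type theorem. Their argument would use a simplex with one vertex for each of the $k$ output positions. The scores (2) let us work in dimension $m-1$ and search only polynomially many vectors. For fixed $m\ge3$, SubsetFDM attains in one pass the offline ratio of [9], up to the factor $1-\varepsilon$.

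### B. Streaming Algorithm with Ratio $\frac{1-\varepsilon}{3}$

Suppose $\mathtt{OPT}_f\ge3\mu$. If every optimal element is adjacent to a stored element of its own group, those stored elements form a $\mu$-separated fair set. AnchorFDM ensures that when this fails for an optimal element of group $i$, the whole quota $k_i$ can be filled in another way. The other groups are then handled recursively.

**Bundle Finder:** We first describe a subroutine, called a *finder*, with a parameter $t\in[k]$. It maintains a growing $\mu$-separated set $T$ and announces some $t$-element subsets of $T$, called *bundles*. Its analysis uses a weighting argument in the style of [16].

A *coloring* of $T$ is a map $\chi:T\to[k]$ such that any two elements of the same color are at distance less than $2\mu$. Define

$$\omega(\chi)=(4k)^{-\sum_{j=1}^k\min(|\chi^{-1}(j)|,\,t)},\qquad \Phi(T)=\sum_\chi\omega(\chi).$$

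Thus $\Phi(\emptyset)=1$. When $\Phi(T)>0$, call $Y\subseteq T$ *heavy* if the colorings that have a color class of size at least $t$ contained in $Y$ have total weight at least $\Phi(T)/(4k)$.

There is a family $\mathcal F(T)$ of at most $4k^2(|T|+1)$ subsets of size $t$ such that every heavy set contains one of them. To see this, sample $4k(|T|+1)$ colorings independently, with probabilities proportional to their weights. Take $t$ elements from each of their classes of size at least $t$. A fixed heavy set contains none of these subsets with probability at most $e^{-(|T|+1)}$, and there are at most $2^{|T|}$ heavy sets. So such a family exists, and we find one by exhaustive search.

When offered $x$, the finder discards it in any of the following cases:

- $\Phi(T)=0$;
- $x$ is adjacent to an element of $T$;
- all elements of some announced bundle are at distance less than $2\mu$ from $x$.

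Otherwise it inserts $x$ into $T$. If $\Phi(T)$ is still positive, it then announces the members of $\mathcal F(T)$.

**Recursive Summary:** For each $I\subseteq[m]$ we define a summary $\mathcal A_I$, which ignores elements outside $X_I$. The summary $\mathcal A_\emptyset$ stores nothing. Otherwise $\mathcal A_I$ has one *module* for each $i\in I$, consisting of:

- a main instance $\mathcal B$ of $\mathcal A_{I\setminus\{i\}}$, where $L$ denotes the set of elements stored anywhere in $\mathcal B$;
- for each $z\in L$, called an *anchor*, a greedy candidate $G_z$ of radius $\mu$ and capacity $k_i$, and an instance $\mathcal B_z$ of $\mathcal A_{I\setminus\{i\}}$;
- a list of finders with $t=k_i$, initially one, of which the newest is *current*;
- for each announced bundle $Q$, an instance $\mathcal B_Q$ of $\mathcal A_{I\setminus\{i\}}$.

**Algorithm 2: AnchorFDM**

*Stream processing.* Run $\mathcal A_{[m]}$ for every $\mu\in\mathcal U$. When $\mathcal A_I$ receives $x\in X_I$, each of its modules $i$ acts as follows.

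1. If $x\in X_i$ and $x$ is adjacent to an element of $L$, let $z$ be the **earliest-arriving** such element. Offer $x$ to $G_z$.
2. If $x\in X_i$ and $x$ is adjacent to no element of $L$, offer $x$ to the current finder. For each newly announced bundle $Q$, initialize $\mathcal B_Q$ as a copy of $\mathcal B$.
3. If $x\notin X_i$:
   - Pass $x$ to every $\mathcal B_z$ with $d(x,z)\ge2\mu$, and to every $\mathcal B_Q$ with $d(x,Q)\ge\mu$.
   - Pass $x$ to $\mathcal B$. If $\mathcal B$ stores it, initialize $\mathcal B_x$ as a copy of $\mathcal B$ *just before it received $x$*. In that case also set $G_x=\emptyset$ and start a new finder.

*Post-processing.* Return the most diverse fair set contained in one of the summaries, found by exhaustive search.

Stored elements are never deleted, and an element can enter $L$ only when it arrives. Each instance $\mathcal B_z$ or $\mathcal B_Q$ is in the state that $\mathcal A_{I\setminus\{i\}}$ reaches on a subsequence of the stream. We call this subsequence its *input*. It includes the prefix inherited from $\mathcal B$.

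**Approximation Ratio:** We first establish the guarantee of a finder (Lemma 5), and then use it in an induction on the number of groups (Lemma 6).

**Lemma 5.** *A finder stores at most $kt\log_2(4k)+1$ elements. At the end, for every element $x$ offered to it, at least one of the following holds:*

*(a) $x$ is adjacent to an element of $T$;*

*(b) some announced bundle has all its elements at distance less than $2\mu$ from $x$;*

*(c) for every set $Z$ with $|Z|\le k-t$, at least $t$ elements $y\in T$ satisfy $d(y,Z)\ge\mu$.*

*Proof.* For the alternatives, it suffices to show that $\Phi(T)=0$ implies (c). Suppose (c) fails for $Z$. Color each element of $T$ that is adjacent to a member of $Z$ by one such member. Give each of the fewer than $t$ remaining elements its own color. This is a coloring by the triangle inequality, so $\Phi(T)>0$.

For the size bound, suppose $x$ is inserted. The set $Y=\{y\in T:d(x,y)<2\mu\}$ contains no announced bundle, so it is not heavy. Every coloring of $T\cup\{x\}$ arises from a coloring of $T$ by adding $x$ to a possibly empty class contained in $Y$. Each coloring of $T$ has at most $k$ such extensions.

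- If the class had fewer than $t$ elements, the weight is divided by $4k$. These extensions have total weight at most $\Phi(T)/4$.
- Otherwise the weight is unchanged. Since $Y$ is not heavy, these extensions have total weight at most $k\cdot\Phi(T)/(4k)$.

So every insertion at least halves $\Phi$, and $\Phi(T)\le2^{-|T|}$. An insertion requires $\Phi(T)>0$, which implies $\Phi(T)\ge(4k)^{-kt}$. The size bound follows. ∎

**Lemma 6.** *If the input of $\mathcal A_I$ contains a $3\mu$-separated $I$-fair set $O$, then $\mathcal A_I$ stores a $\mu$-separated $I$-fair set.*

*Proof.* We use induction on $|I|$. The case $I=\emptyset$ is trivial.

Suppose every $o\in O$ is adjacent to a stored element of its own group. Choose one such element for each $o$. Their pairwise distances exceed $3\mu-2\mu=\mu$, and we are done.

Otherwise, fix $o\in O\cap X_i$ that is adjacent to no stored element of $X_i$. Put $O'=O\setminus X_i$ and consider module $i$. Either $o$ was offered to some $G_z$, or it was offered to a finder for which Lemma 5(a) fails. This leaves three cases.

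- **Case 1: $o$ was offered to $G_z$.** By Lemma 1, $G_z$ is full. Every $o'\in O'$ has $d(o',z)>2\mu$. So $o'\ne z$, and $o'$ belongs to the input of $\mathcal B_z$ whether it arrived before or after $z$. By induction, $\mathcal B_z$ stores a $\mu$-separated $(I\setminus\{i\})$-fair set $S'$.

  Let $x\in G_z$ and $y\in S'$. If $y$ arrived before $z$, then $y$ entered $L$ before $z$. As $z$ is the earliest element of $L$ adjacent to $x$, we get $d(x,y)\ge\mu$. If $y$ arrived after $z$, then $d(y,z)\ge2\mu$ and $d(x,z)<\mu$, so $d(x,y)>\mu$. Hence $S'\cup G_z$ is the required set.

- **Case 2: Lemma 5(b) holds for $o$ with a bundle $Q$.** Every $o'\in O'$ has $d(o',Q)>\mu$, so the input of $\mathcal B_Q$ contains $O'$. By induction, $\mathcal B_Q$ stores a $\mu$-separated $(I\setminus\{i\})$-fair set $S'$.

  The set $L$ was constant while this finder was current, and no element offered to the finder was adjacent to a member of it. So all stored elements that $\mathcal B_Q$ inherited are at distance at least $\mu$ from $Q$. Step 3 guarantees the same for later elements. Hence $S'\cup Q$ is the required set.

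- **Case 3: Lemma 5(c) holds.** The input of $\mathcal B$ contains $O'$, so $\mathcal B$ stores a $\mu$-separated $(I\setminus\{i\})$-fair set $S'$. Since $|S'|\le k-k_i$, the finder has $k_i$ elements at distance at least $\mu$ from $S'$. They are $\mu$-separated, and adding them to $S'$ gives the required set. ∎

**Theorem 3.** *AnchorFDM is a $\frac{1-\varepsilon}{3}$-approximation for FDM with any number of groups.*

*Proof.* Take $\mu$ from (1) with $c=3$, and apply Lemma 6 with $I=[m]$. ∎

**Complexity Analysis:**

**Theorem 4.** *AnchorFDM uses $k^{O(2^m)}\frac{\log\Delta}{\varepsilon}$ words of memory, counting each element as one word. Its total running time is $\big(nk^{O(2^m)}+2^{2^m\mathrm{poly}(k)}\big)\frac{\log\Delta}{\varepsilon}$.*

*Proof.* By Lemma 5, a finder stores $\mathrm{poly}(k)$ elements and announces $\mathrm{poly}(k)$ bundles. Its exhaustive searches take $\mathrm{poly}(k)$ space and $2^{\mathrm{poly}(k)}$ time, and they occur only after insertions.

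Let $N_j$ bound the memory of $\mathcal A_I$ for $|I|=j$, with $N_0=1$. A module has at most $N_{j-1}$ anchors and $N_{j-1}+1$ finders. It therefore holds at most $\mathrm{poly}(k)N_{j-1}$ instances, each of size at most $N_{j-1}$. There are $j\le k$ modules, so $N_j\le k^CN_{j-1}^2$ for an absolute constant $C$. This gives $N_m\le k^{C(2^m-1)}$.

Apart from the searches inside finders, an update takes $\mathrm{poly}(N_m)$ time per guess. For each guess there are at most $N_m$ insertions into finders, and the post-processing examines at most $N_m^k$ sets. ∎

**Comparison with Prior Art:** AnchorFDM improves on the ratios of both SFDM1 and SFDM2, at a higher cost in time and memory. In those algorithms the candidates evolve independently of one another. Here the choice of the earliest adjacent anchor separates $G_z$ from all earlier stored elements, and a single distance test separates it from all later ones.

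## V. Lower Bounds

In this section the metric space is finite and known to the algorithm, and elements arrive by name. The algorithm makes one pass, may be randomized, and has unlimited time. With probability at least $\frac23$, it must output a fair subset of the stream with diversity at least $\alpha\cdot\mathtt{OPT}_f$.

The following standard entropy argument turns a bound on stored elements into a bound on bits.

**Lemma 7.** *Consider a finite metric space whose nonzero distances are at least $1$. Let $A$ be a set of elements and $Y$ a random set disjoint from $A$. Suppose that for every $T\subseteq A$ with $|T|\le K$, with probability at least $\frac{11}{12}$ the set $T\cup Y$ contains no $\alpha$-approximate solution for $A\cup Y$. Then every $\alpha$-approximation needs at least $K/12$ bits on streams isometric to $A\cup Y$.*

*Proof.* Replace each $a\in A$ by $16$ twins in the same group. The twins are at mutual distance $1$ and inherit all other distances. Stream one independent, uniformly random twin $\xi_a$ of each $a$, followed by $Y$, which is drawn independently. By averaging, fix the algorithm's random choices so that it succeeds with probability at least $\frac23$.

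Let $Z$ be its $s$-bit state just before $Y$ arrives. Let $T(Z)$ be the set of $a$ for which some value of $\xi_a$ has conditional probability above $\frac12$ given $Z$. For such an $a$, the conditional entropy of $\xi_a$ is at most $1+\frac12\log_215<3$, compared with $4$ initially. The twins are independent, so

$$\mathbb E|T(Z)|\le\sum_aI(\xi_a;Z)\le s,$$

where $I(\cdot\,;\cdot)$ is mutual information. Success requires one of three events.

- $|T(Z)|>K$. This has probability at most $s/K$.
- $|T(Z)|\le K$ and $T(Z)\cup Y$ contains an $\alpha$-approximate solution. This has probability at most $\frac1{12}$.
- The output names a twin of some $a\notin T(Z)$, and the first such twin was streamed. The output depends only on $Z$ and $Y$, so this has probability at most $\frac12$.

Thus $\frac23\le\frac sK+\frac1{12}+\frac12$, which gives $s\ge K/12$. ∎

### A. Ratios Above $\frac13$

This bound uses the familiar hard instance for furthest-neighbor queries.

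**Theorem 5.** *For every $m\ge2$, all quotas, and every $\alpha>\frac13$, a one-pass $\alpha$-approximation needs $\Omega(n-k)$ bits.*

*Proof.* Let $N=n-k+1$. Take $x_1,\dots,x_N$ in group 1 and $y_1,\dots,y_N$ in group 2. Distances within each list are $2$. Set $d(x_j,y_j)=3$, and $d(x_i,y_j)=1$ for $i\ne j$. Add $k-2$ padding elements at distance $3$ from everything else. Assign them to groups so that they fill all quotas except for one place in each of groups 1 and 2. These distances form a metric.

Let $A=\{x_1,\dots,x_N\}$, and let $Y$ consist of the padding and a uniformly random $y_j$. The optimum is $3$. Every fair set contains $y_j$ and some $x_i$, so it has diversity $1$ unless it contains $x_j$. Apply Lemma 7 with $K=N/12$. ∎

### B. Ratios Above $\frac15$

Here the groups are the vertices of a graph $H$. Each element is guaranteed to avoid conflicts with only a small part of its group's neighborhood. The end of the stream reveals a random set of groups that still need representatives. We design this set so that a perfect choice exists, although the relevant neighbors of a vertex cannot be predicted.

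**The Graph:** Let $w$ be a large multiple of $30$. All asymptotic statements below are for $w\to\infty$. Put

$$D=2^{1.1w},\qquad \lambda=2^{0.1w},\qquad q=D^2+1,\qquad h=2^{120}w.$$

Identify the edges of the complete bipartite graph $K_{D,D}$ with the integers $1,\dots,D^2$. Choose sets $P_e\subseteq[h]$ of size $w$, one per edge, whose pairwise intersections have size at most $w/30$. This is a design in the sense of [17]. It can be built greedily, since a random $w$-subset meets a fixed one in at least $w/30$ places with probability at most $2^w(w/h)^{w/30}=2^{-3w}<D^{-2}$.

Let $\gamma_e\in\mathbb Z_q^h$ equal $e$ on $P_e$ and $0$ elsewhere. The vertices of $H$ are the pairs $(a,p)$, where $a$ is a vertex of $K_{D,D}$ and $p\in\mathbb Z_q^h$. For every edge $e=ab$ with $a$ on the left and every $p$, join $(a,p)$ to $(b,p+\gamma_e)$. The graph $H$ is bipartite and $D$-regular, with $m_w=2Dq^h=2^{O(w^2)}$ vertices.

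Choose a uniformly random subset $W\subseteq[h]\times\mathbb Z_q$, and let

$$J=\{(a,p):(j,p_j)\in W\text{ for all }j\in[h]\}.$$

For $v\in J$, let $F(v)$ be the set of neighbors $u$ such that no simple path of one to four edges starts with $v,u$ and ends in $J$. Let $J^+=\{v\in J:|F(v)|\ge0.9D\}$.

**Lemma 8.** *(i) Conditioned on $v\in J$, the neighbors of $v$ belong to $J$ independently, each with probability $\lambda/D$. (ii) With probability $1-o(1)$, we have $J\ne\emptyset$ and $|J\setminus J^+|\le0.1|J|$.*

*Proof.* (i) Let $v=(a,p)\in J$. Its neighbor along $e$ belongs to $J$ exactly when $(j,p_j\pm e)\in W$ for all $j\in P_e$, where the sign depends only on the side of $a$. These pairs are distinct for different $e$, and they differ from the pairs $(j,p_j)$. So the events are independent, each with probability $2^{-w}=\lambda/D$.

(ii) A simple path in $H$ with $\ell\le4$ edges projects to a walk in $K_{D,D}$ that never immediately reverses an edge. In a simple bipartite graph, such a walk uses $\ell$ distinct edges. Each of their sets $P_e$ has at least $w-3w/30=0.9w$ coordinates that lie in none of the others. The ends of the path therefore differ in at least $0.9\ell w$ coordinates. For any neighbor $u$ of $v$, a union bound gives

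$$\Pr[u\notin F(v)\mid v\in J]\le\sum_{\ell=1}^4D^{\ell-1}2^{-0.9\ell w}\le4\cdot2^{-0.3w}.$$

By Markov's inequality, $\mathbb E|J\setminus J^+|\le40\cdot2^{-0.3w}\,\mathbb E|J|$. A second application shows that $|J\setminus J^+|\le0.05\,\mathbb E|J|$ with probability $1-o(1)$.

The size $|J|$ is $2D$ times a product of $h$ independent $\mathrm{Bin}(q,\frac12)$ variables. Hence

$$\frac{\mathrm{Var}\,|J|}{(\mathbb E|J|)^2}=(1+1/q)^h-1=o(1).$$

By Chebyshev's inequality, $|J|\ge\frac12\mathbb E|J|$ with probability $1-o(1)$. The two estimates give (ii). ∎

**The Instance:** Each vertex $v$ of $H$ is a group with quota one. This group has an element $(v,F)$ for every set $F$ of at least $0.9D$ neighbors of $v$. Let $A$ be the set of all these elements. The group also has one extra element $y_v$.

Join any two elements of $A$ in the same group by a *long link* of length $2$. Join $(v,F)$ and $(u,F')$ by a *short link* of length $1$ if $u\in F$ and $v\in F'$. The elements $y_v$ have no links. The metric is the shortest-path distance, truncated at $5$. It does not depend on $W$. Finally, let $Y=\{y_v:v\notin J^+\}$.

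**Lemma 9.** *The instance $A\cup Y$ always has $\mathtt{OPT}_f=5$.*

*Proof.* Select $Y$ together with $o_v=(v,F(v))$ for each $v\in J^+$. This set is fair. Suppose a sequence of links of total length at most $4$ joins $o_v$ to $o_{v'}$, where $v\ne v'$. It contains a short link, so it cannot both start and end with a long link. By symmetry, assume it starts with a short link.

Its short links trace a walk $v=v_0,v_1,\dots,v_\ell=v'$ in $H$, with $1\le\ell\le4$ and $v_1\in F(v)$. If this walk never returns to $v$, it contains a simple path to $v'\in J$ that starts with $v,v_1$. This contradicts $v_1\in F(v)$.

Otherwise, since $H$ is bipartite and $v'\ne v$, we have $v_2=v$ and $\ell\ge3$. All links are then short, so $v_{\ell-1}\in F(v')$. But $v_\ell,\dots,v_2$ is a simple path of one or two edges that starts with $v',v_{\ell-1}$ and ends at $v\in J$. This is again a contradiction. ∎

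**Lemma 10.** *Fix $T\subseteq A$ with $|T|\le2^{\lambda/1000}$. With probability $1-o(1)$, uniformly in $T$, every fair subset of $T\cup Y$ has diversity $1$.*

*Proof.* Lemma 8(i) and the Chernoff bounds give two estimates.

- For any vertex $v$, the probability that $v\in J$ and its number of neighbors in $J$ lies outside $[0.9\lambda,1.1\lambda]$ is at most $2e^{-\lambda/300}$.
- For any $(v,F)\in T$, the probability that $v\in J$ and $v$ has more than $0.2\lambda$ neighbors in $J\setminus F$ is at most $e^{-\lambda/30}$.

We have $2m_we^{-\lambda/300}+|T|e^{-\lambda/30}=o(1)$. So we may assume that none of these events occurs and that the conclusion of Lemma 8(ii) holds.

A fair subset of $T\cup Y$ contains an element $(v,F_v)\in T$ for each $v\in J^+$. The subgraph induced by $J$ has at least $0.45\lambda|J|$ edges. At most $0.11\lambda|J|$ of them touch $J\setminus J^+$. At most $0.2\lambda|J|$ of them have the form $uv$ with $v\in J^+$ and $u\notin F_v$. Some edge $uv$ therefore has both ends in $J^+$, with $u\in F_v$ and $v\in F_u$. The two corresponding selected elements are at distance $1$. ∎

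**Theorem 6.** *For every $\alpha>\frac15$, a one-pass $\alpha$-approximation for FDM needs $2^{2^{\Omega(\sqrt{\log m})}}$ bits. This holds even when $k=m$, $\Delta=5$, and elements have $O(m)$-bit names.*

*Proof.* Given a large $m$, take the largest multiple $w$ of $30$ with $m_w\le m$. Then $w=\Omega(\sqrt{\log m})$. Add to $Y$ another $m-m_w$ elements without links, each forming its own group with quota one. By Lemmas 9 and 10, Lemma 7 applies with $K=2^{\lambda/1000}$, where $\lambda=2^{0.1w}$. An element is named by $D+O(\log m)=O(m)$ bits. ∎

This bound exceeds $2^{(\log k)^C}$ for every constant $C$. So the ratio $\frac15$ of Section III-B cannot be improved with memory that is polynomial, or even quasi-polynomial, in $k$, $m$ and $\log n$.

## VI. Conclusion

We determined the best one-pass approximation ratio for fair max-min diversity maximization in two settings. For every fixed $m\ge2$ it is $\frac13$, and memory polynomial in $k$ suffices to approach it. When memory must also be polynomial in $m$, it is $\frac15$. In addition, for fixed $m$, the ratio $\frac{1-\varepsilon}{4}$ is achievable in polynomial time with memory linear in $k$.

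Several questions remain open. We do not know whether $\frac13$ can be approached in polynomial time for fixed $m$, or with memory $f(m)\,\mathrm{poly}(k)$ for some function $f$. There is also a gap between the factor $2^m$ in Theorem 2 and the lower bound of Theorem 6.
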